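\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\stackrel{\mathrm{d}}{\longrightarrow}}
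\newcommand{\topr}{\stackrel{\mathrm{p}}{\longrightarrow}}

\begin{document}

\title[Normality of the weighted $L_2$-norm statistic]{A short proof of asymptotic normality for the weighted $L_2$-norm test of high-dimensional mean vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Li, Niu, Hong and Bai for the weighted $L_2$-norm statistic that compares several high-dimensional mean vectors. When the observations are added one at a time, the conditional variance of each increment is a single quadratic form, and one variance inequality shows that it is nearly constant. The characteristic function can then be computed as for independent summands. No martingale central limit theorem, limit theorem for U-statistics or comparison with Gaussian data is used. The same inequality gives the ratio consistency of the variance estimator.
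\end{abstract}

\maketitle

\section{Introduction}

When the dimension of the data exceeds the sample size, the sample covariance matrix cannot be inverted, and the classical tests of Hotelling and Wilks are unavailable. Suppose that $k\geq2$ independent samples $\bx_{i1},\ldots,\bx_{in_i}\in\mathbb{R}^p$, $1\le i\le k$, have means $\bmu_i$ and possibly different covariance matrices $\bSig_i$, and consider
\begin{align}\label{hyp}
\mathrm{H}_0:\bmu_1=\cdots=\bmu_k\qquad\text{against}\qquad \mathrm{H}_1:\bmu_i\neq\bmu_l\ \text{ for some } i,l.
\end{align}
For $k=2$, \citet{BS} and \citet{CQ} based their tests on unbiased estimators of the squared Euclidean distance between the means, and \citet{HBWW} treated general $k$. Following \citet{Jiang}, \citet{LNHB} weighted this distance to gain power against weak, dense signals. Their main result, Theorem 2.1 of their paper, is the asymptotic normality of the weighted statistic under the null hypothesis and local alternatives.

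Results of this kind have been proved in three main ways. \citet{CQ}, \citet{HBWW} and \citet{LNHB} apply the martingale central limit theorem \citep[Corollary 3.1]{HH}. They expand the second moment of the sum of all the conditional variances. This is a sum over six indices, whose leading part must be found exactly so that it cancels the squared mean. A further expansion checks the Lindeberg condition. A second way is to invoke a general theorem on degenerate U-statistics \citep{Hall,deJong,DP}, which itself rests on martingale theory or Stein's method, and to verify its fourth-order conditions. A third way replaces the observations by Gaussian vectors and then studies the resulting Gaussian quadratic form; see \citet{XZW}, \citet{WX} and \citet{CH}. This also covers non-normal limits, but it reaches the normal limit in two stages.

In this paper we prove the theorem of \citet{LNHB} directly. We keep their increments, but regard all the observations that precede a given one as a single long vector. This vector satisfies the same moment conditions as one observation, and the conditional variance of the next increment is a quadratic form in it. The usual variance bound for quadratic forms then shows that \emph{each} of the $n=n_1+\cdots+n_k$ conditional variances is within $o(1/n)$ of its mean in $L_1$. Different increments therefore never have to be compared, and a Taylor expansion finishes the proof. The only outside results needed are L\'evy's continuity theorem and Slutsky's lemma.

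The tools are classical. The variance bound is standard; compare Proposition A.1 of \citet{CZZ} and Lemma 1 of \citet{WX}, where it is also noted that moments of order four suffice. The treatment of dependent summands whose individual conditional variances are nearly constant goes back to \citet{Bern}; see also \citet{Levy} and \citet[Section 9.3]{CT}. Our contribution is to see that the statistic falls into this elementary case, and that two trace computations verify it.

We write $\|\cdot\|$ for the Euclidean norm, and $\tod$ and $\topr$ for convergence in distribution and in probability. The number $k$ and the constant $\kappa$ below are fixed. The dimensions, parameters and distributions may vary with $n$, and no relation between $p$ and $n$ is imposed.

Section~\ref{sec:stat} states the theorem, and Section~\ref{sec:power} gives its consequences for size and power. Section~\ref{sec:disc} contains a brief discussion. The proofs are in Appendix~\ref{app}, where Section~\ref{app:main} contains the entire proof of the main theorem.

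\section{Methodology and main results}

\subsection{Test statistic and its asymptotic distribution}\label{sec:stat}

Let $\bW$ be a nonrandom symmetric $p\times p$ matrix. This includes the weight $\bW=\operatorname{diag}(\omega_1^2,\ldots,\omega_p^2)+\boldsymbol{\alpha}\boldsymbol{\alpha}^{\top}$ of \citet{LNHB}. Their statistic for \eqref{hyp} is
\begin{align}\label{Tn}
T_n=\sum_{i=1}^k\frac{k-1}{n_i(n_i-1)}\sum_{j\neq j'}\bx_{ij}^{\top}\bW\bx_{ij'}
-\sum_{i<l}\frac{2}{n_in_l}\sum_{j,j'}\bx_{ij}^{\top}\bW\bx_{lj'},
\end{align}
which estimates $\Delta_n=\sum_{i<l}(\bmu_i-\bmu_l)^{\top}\bW(\bmu_i-\bmu_l)$. Put
\begin{align*}
\tau_{il}=\tr(\bW\bSig_i\bW\bSig_l),\qquad
\tau=\sum_{i,l=1}^k\tau_{il}=\tr\Big[\Big(\sum_{i=1}^k\bW\bSig_i\Big)^2\Big],
\end{align*}
and
\begin{align}\label{sigma}
\sigma_{n,k}^2=\sum_{i=1}^k\frac{2(k-1)^2}{n_i(n_i-1)}\,\tau_{ii}+\sum_{i<l}\frac{4}{n_in_l}\,\tau_{il}.
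\end{align}
As the standardization requires, $\sigma_{n,k}>0$ throughout. The assumptions are as follows.

\medskip
\textbf{Assumption A:} $\bx_{ij}=\bmu_i+\bGam_i\bz_{ij}$, where $\bGam_i$ is a $p\times m$ matrix with $\bGam_i\bGam_i^{\top}=\bSig_i$ and the $n$ vectors $\bz_{ij}$ are independent. Their coordinates satisfy $\E z_{ij\theta}=0$, $\E z_{ij\theta}^2=1$ and $\E z_{ij\theta}^4\le\kappa$ for a constant $\kappa\geq3$, and
\begin{align}\label{factor}
\E\big(z_{ij\theta_1}^{\zeta_1}\cdots z_{ij\theta_a}^{\zeta_a}\big)=\E\big(z_{ij\theta_1}^{\zeta_1}\big)\cdots\E\big(z_{ij\theta_a}^{\zeta_a}\big)
\end{align}
for distinct $\theta_1,\ldots,\theta_a$ and positive integers with $\zeta_1+\cdots+\zeta_a\le4$.

\textbf{Assumption B:} Each ratio $n_i/n$ has a limit in $(0,1)$.

\textbf{Assumption C:}
\begin{align*}
\rho_n:=\tau^{-2}\max_{i_1,i_2,i_3,i_4}\big|\tr(\bW\bSig_{i_1}\bW\bSig_{i_2}\bW\bSig_{i_3}\bW\bSig_{i_4})\big|\longrightarrow0.
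\end{align*}

\textbf{Assumption D:} For all $i,l,h\in\{1,\ldots,k\}$,
\begin{align*}
(\bmu_i-\bmu_l)^{\top}\bW\bSig_i\bW(\bmu_i-\bmu_h)=o(\tau/n).
\end{align*}

\begin{remark}
Assumptions B--D are those of \citet{LNHB}. Their Assumption A asks in addition for identically distributed $\bz_{ij}$, for $m\geq p$, and for \eqref{factor} up to order eight. They write the moment condition as $\E z_{ij\theta}^4<\infty$ and use it as a uniform bound, which we have named $\kappa$.

The theorem requires this reading. Take $p=n$, $m=2p$, $\bW=\mathbf{I}_p$, $\bGam_i=(\mathbf{0},\mathbf{I}_p)$, $\bmu_i=\mathbf{0}$ and equal sample sizes, so that B--D hold. Let the $z_{ij\theta}$ be independent, equal to $\pm2^{\theta/2}$ with probability $2^{-\theta-1}$ each, and zero otherwise. Every moment is finite, but $\mathrm{P}(T_n\neq0)\le n2^{-n}\to0$.
\end{remark}

\begin{thm}[{\citealp[Theorem 2.1]{LNHB}}]\label{main}
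If Assumptions A--D hold, then, as $n,p\to\infty$,
\begin{align*}
\frac{T_n-\Delta_n}{\sigma_{n,k}}\tod\mathrm{N}(0,1).
\end{align*}
\end{thm}

To carry out the test one must estimate $\sigma_{n,k}$. For $1\le i\le l\le k$, let $\hat\tau_{il}$ be the average of
\begin{align}\label{kernel}
\tfrac14\big\{(\bx_{ia}-\bx_{ib})^{\top}\bW(\bx_{lc}-\bx_{ld})\big\}^2
\end{align}
over all $(a,b,c,d)$ for which the labels $(i,a),(i,b),(l,c),(l,d)$ are distinct. These are the weighted versions of the unbiased estimators of \citet{LC}, on which \citet{LNHB} base their test; see \citet{ZG} for equivalent forms. For $i\ne l$ we have $\hat\tau_{il}=\tr(\bW\mathbf{S}_i\bW\mathbf{S}_l)$, where $\mathbf{S}_i$ is the unbiased sample covariance matrix. Define $\hat\sigma_{n,k}^2$ by putting $\hat\tau_{il}$ in place of $\tau_{il}$ in \eqref{sigma}.

\begin{lemma}\label{ratio}
Assumptions A and B imply $\hat\sigma_{n,k}^2/\sigma_{n,k}^2\topr1$.
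\end{lemma}

This lemma plays no part in the proof of Theorem~\ref{main}. Together they give $T_n/\hat\sigma_{n,k}\tod\mathrm{N}(0,1)$ under $\mathrm{H}_0$ and Assumptions A--C.

\subsection{Power of the weighted $L_2$-norm test}\label{sec:power}

Let $\Phi$ be the standard normal distribution function, fix $\vartheta\in(0,1)$, and put $q_\vartheta=\Phi^{-1}(1-\vartheta)$. The test rejects when $T_n\geq\hat\sigma_{n,k}q_\vartheta$. We recover the power formula of \citet{LNHB}.

\begin{cor}\label{power}
If Assumptions A--D hold, then
\begin{align*}
\mathrm{P}(T_n\geq\hat\sigma_{n,k}q_\vartheta)=\Phi\big(-q_\vartheta+\Delta_n/\sigma_{n,k}\big)+o(1).
\end{align*}
In particular, the rejection probability tends to $\vartheta$ under $\mathrm{H}_0$.
\end{cor}

\section{Conclusions and discussions}\label{sec:disc}

The proof gives each assumption a clear role. Assumption A yields the variance inequality, B makes the increments uniformly small, C makes their conditional variances nearly constant, and D removes the linear term. The weight matrix requires no separate treatment. The argument is also quantitative: at each fixed point, the characteristic function of the standardized quadratic part of $T_n$ is within $O(\rho_n^{1/2}+n^{-1/2})$ of the normal one. Without Assumption C the limit need not be normal, and a Gaussian comparison such as that of \citet{WX} is then the appropriate tool. For the finite-sample behavior of the test we refer to the simulations of \citet{LNHB}.

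\appendix
\section{Proofs of main results}\label{app}

\subsection{Proof of Theorem \ref{main}}\label{app:main}

By a \emph{stack} we mean a column vector formed by concatenating one or more different $\bz_{ij}$. Since these vectors are independent, the coordinates of a stack satisfy the moment conditions of Assumption A, including \eqref{factor}.

\begin{lemma}\label{moment}
Let $\bfeta$ be a stack, $\bA$ a nonrandom matrix and $\bC=\bA\bA^{\top}$. Then
\begin{align}\label{var}
\E\|\bA\bfeta\|^2=\tr\bC,\qquad \Var\big(\|\bA\bfeta\|^2\big)\le(\kappa-1)\tr(\bC^2).
\end{align}
Consequently, if $\bxi$ is a stack independent of $\bfeta$, then
\begin{align}\label{four}
\E(\bxi^{\top}\bA\bfeta)^4\le\kappa^2(\tr\bC)^2.
\end{align}
\end{lemma}

\begin{proof}
With $\bM=\bA^{\top}\bA$,
\begin{align*}
\|\bA\bfeta\|^2-\tr\bC=\sum_aM_{aa}(\eta_a^2-1)+2\sum_{a<b}M_{ab}\eta_a\eta_b.
\end{align*}
By \eqref{factor}, the terms on the right are centered and uncorrelated, just as for independent coordinates. The variance is therefore at most
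\begin{align*}
(\kappa-1)\sum_aM_{aa}^2+2\sum_{a\neq b}M_{ab}^2\le(\kappa-1)\tr(\bM^2)=(\kappa-1)\tr(\bC^2).
\end{align*}
Since $\tr(\bC^2)\le(\tr\bC)^2$, it follows that $\E\|\bA\bfeta\|^4\le\kappa(\tr\bC)^2$. Conditionally on $\bfeta$, the same bound applies to the stack $\bxi$ and the one-row matrix $(\bA\bfeta)^{\top}$. Hence $\E(\bxi^{\top}\bA\bfeta)^4\le\kappa\,\E\|\bA\bfeta\|^4\le\kappa^2(\tr\bC)^2$.
\end{proof}

\textbf{Step 1: centering.} Write $\sigma=\sigma_{n,k}$. Each $\tau_{il}$ is the sum of the squared entries of $\bGam_i^{\top}\bW\bGam_l$. Thus $0\le\tau_{il}\le\tau$, and \eqref{sigma} gives
\begin{align}\label{lower}
\sigma^2\geq2\tau/n^2>0.
\end{align}
Let $\by_{ij}=\bGam_i\bz_{ij}$, with sample means $\bar\by_i$, and let $U_n$ be the statistic \eqref{Tn} computed from the $\by_{ij}$. Substituting $\bx_{ij}=\bmu_i+\by_{ij}$ gives
\begin{align*}
T_n-\Delta_n=U_n+2\sum_{i\neq l}\bar\by_i^{\top}\bW(\bmu_i-\bmu_l).
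\end{align*}
By Assumptions B and D and \eqref{lower}, each of the $k(k-1)$ terms in the last sum has second moment
\begin{align*}
n_i^{-1}(\bmu_i-\bmu_l)^{\top}\bW\bSig_i\bW(\bmu_i-\bmu_l)=o(\tau/n^2)=o(\sigma^2).
\end{align*}
By Slutsky's lemma, it remains to prove that $U_n/\sigma\tod\mathrm{N}(0,1)$.

\medskip
\textbf{Step 2: one increment.} List the $\bz_{ij}$ in any order as $\bz_1,\ldots,\bz_n$. Let $\bGam_{(t)}$ and $\bSig_{(t)}$ be the matrices of the sample that contains $\bz_t$. Then
\begin{align*}
\frac{U_n}{\sigma}=\sum_{t=1}^nD_t,\qquad D_t=\bz_t^{\top}\bu_t,\qquad
\bu_t=\sum_{s<t}c_{st}\,\bGam_{(t)}^{\top}\bW\bGam_{(s)}\bz_s,
\end{align*}
where empty sums are zero. Here $\sigma c_{st}=2(k-1)/\{n_i(n_i-1)\}$ for each of the $n_i(n_i-1)/2$ pairs within sample $i$, and $\sigma c_{st}=-2/(n_in_l)$ for each of the $n_in_l$ pairs between samples $i$ and $l$. By Assumption B and \eqref{lower}, there is a constant $K$ such that
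\begin{align*}
c_{st}^2\le K/(n^2\tau)\qquad\text{for all } s<t.
\end{align*}

Now $\bu_t=\bA_t\bfeta_t$, where $\bfeta_t$ is the stack of $\bz_1,\ldots,\bz_{t-1}$ and $\bA_t$ is the row of blocks $c_{st}\bGam_{(t)}^{\top}\bW\bGam_{(s)}$, $s<t$. The matrix
\begin{align*}
\bC_t=\bA_t\bA_t^{\top}=\sum_{s<t}c_{st}^2\,\bGam_{(t)}^{\top}\bW\bSig_{(s)}\bW\bGam_{(t)}
\end{align*}
satisfies, by termwise bounds,
\begin{align*}
v_t:=\tr\bC_t&=\sum_{s<t}c_{st}^2\tr(\bW\bSig_{(s)}\bW\bSig_{(t)})\le\frac Kn,\\
\tr(\bC_t^2)&=\sum_{r,s<t}c_{rt}^2c_{st}^2\tr(\bW\bSig_{(r)}\bW\bSig_{(t)}\bW\bSig_{(s)}\bW\bSig_{(t)})\le\frac{K^2\rho_n}{n^2}.
\end{align*}
Summing the first line over $t$, with the pair counts above, and comparing with \eqref{sigma} gives $\sum_tv_t=1$. Lemma~\ref{moment} and H\"older's inequality give
\begin{align}\label{key}
\E\big|\|\bu_t\|^2-v_t\big|\le\frac{K\sqrt{\kappa\rho_n}}{n},\qquad
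\E|D_t|^3\le\Big(\frac{\kappa K}{n}\Big)^{3/2}.
\end{align}

\medskip
\textbf{Step 3: the characteristic function.} Fix $\lambda\in\mathbb{R}$, write $\ii=\sqrt{-1}$, and put $e_t=\exp\{\ii\lambda(D_1+\cdots+D_t)\}$, with $e_0=1$. Given $\bz_1,\ldots,\bz_{t-1}$, the factor $e_{t-1}$ is a constant of modulus one, and $D_t$ has mean zero and variance $\|\bu_t\|^2$. Since $|e^{\ii y}-1-\ii y+y^2/2|\le|y|^3/6$ for real $y$,
\begin{align*}
\Big|\E e_t-\E\Big[e_{t-1}\Big(1-\frac{\lambda^2}{2}\|\bu_t\|^2\Big)\Big]\Big|\le\frac{|\lambda|^3}{6}\E|D_t|^3.
\end{align*}
Replace $\|\bu_t\|^2$ by $v_t$, and use $|1-y-e^{-y}|\le y^2/2$ for $y\geq0$. This gives
\begin{align*}
\big|\E e_t-e^{-\lambda^2v_t/2}\,\E e_{t-1}\big|
\le\frac{|\lambda|^3}{6}\E|D_t|^3+\frac{\lambda^2}{2}\E\big|\|\bu_t\|^2-v_t\big|+\frac{\lambda^4}{8}v_t^2.
\end{align*}
By \eqref{key} and $v_t\le K/n$, the right side is $O(n^{-3/2}+\rho_n^{1/2}n^{-1})$, uniformly in $t$. The factors $e^{-\lambda^2v_t/2}$ are at most one and have product $e^{-\lambda^2/2}$. Iterating over $t=1,\ldots,n$ therefore yields
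\begin{align*}
\big|\E e^{\ii\lambda U_n/\sigma}-e^{-\lambda^2/2}\big|=O\big(n^{-1/2}+\rho_n^{1/2}\big),
\end{align*}
which tends to zero by Assumption C. L\'evy's continuity theorem completes the proof. \qed

\subsection{Proof of Lemma \ref{ratio}}

The variable \eqref{kernel} equals $(\bxi^{\top}\bA\bfeta)^2$, where $\bxi$ is the stack of $\bz_{ia},\bz_{ib}$, $\bfeta$ is the stack of $\bz_{lc},\bz_{ld}$, and
\begin{align*}
\bA=\frac12\begin{pmatrix}\bG&-\bG\\-\bG&\bG\end{pmatrix},\qquad \bG=\bGam_i^{\top}\bW\bGam_l.
\end{align*}
Its mean is $\tr(\bA\bA^{\top})=\tau_{il}$, and its second moment is at most $\kappa^2\tau_{il}^2$ by \eqref{four}. We now use the standard counting argument for U-statistics. Two terms of the average $\hat\tau_{il}$ are independent unless they share an observation, and by Assumption B only a proportion $O(1/n)$ of the pairs do so. The Cauchy--Schwarz inequality gives $\Var(\hat\tau_{il})=O(\tau_{il}^2/n)$. Since the coefficients in \eqref{sigma} are positive, $\E|\hat\sigma_{n,k}^2-\sigma_{n,k}^2|=O(n^{-1/2}\sigma_{n,k}^2)$. \qed

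\subsection{Proof of Corollary \ref{power}}

The test rejects exactly when
\begin{align*}
\frac{T_n-\Delta_n}{\sigma_{n,k}}+q_\vartheta\Big(1-\frac{\hat\sigma_{n,k}}{\sigma_{n,k}}\Big)\geq q_\vartheta-\frac{\Delta_n}{\sigma_{n,k}}.
\end{align*}
The left side converges in distribution to $\mathrm{N}(0,1)$ by Theorem~\ref{main} and Lemma~\ref{ratio}. Since $\Phi$ is continuous, its tail probabilities converge uniformly in the threshold, and the formula follows. \qed

\begin{thebibliography}{99}

\bibitem[Bai and Saranadasa(1996)]{BS}
Z.~D. Bai and H.~Saranadasa.
Effect of high dimension: by an example of a two sample problem.
\emph{Statist. Sinica}, 6:311--329, 1996.

\bibitem[Bernstein(1927)]{Bern}
S.~Bernstein.
Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes.
\emph{Math. Ann.}, 97:1--59, 1927.

\bibitem[Cai and Hu(2026)]{CH}
L.~Cai and Q.~Hu.
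Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition.
arXiv:2609.20529, 2026.

\bibitem[Chen and Qin(2010)]{CQ}
S.~X. Chen and Y.~L. Qin.
A two-sample test for high-dimensional data with applications to gene-set testing.
\emph{Ann. Statist.}, 38:808--835, 2010.

\bibitem[Chen et~al.(2010)]{CZZ}
S.~X. Chen, L.~X. Zhang, and P.~S. Zhong.
Tests for high-dimensional covariance matrices.
\emph{J. Amer. Statist. Assoc.}, 105:810--819, 2010.

\bibitem[Chow and Teicher(1997)]{CT}
Y.~S. Chow and H.~Teicher.
\emph{Probability Theory: Independence, Interchangeability, Martingales}.
Springer, New York, 3rd edition, 1997.

\bibitem[de~Jong(1987)]{deJong}
P.~de~Jong.
A central limit theorem for generalized quadratic forms.
\emph{Probab. Theory Related Fields}, 75:261--277, 1987.

\bibitem[D\"obler and Peccati(2017)]{DP}
C.~D\"obler and G.~Peccati.
Quantitative de Jong theorems in any dimension.
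\emph{Electron. J. Probab.}, 22, paper no.~2, 2017.

\bibitem[Hall(1984)]{Hall}
P.~Hall.
Central limit theorem for integrated square error of multivariate nonparametric density estimators.
\emph{J. Multivariate Anal.}, 14:1--16, 1984.

\bibitem[Hall and Heyde(1980)]{HH}
P.~Hall and C.~C. Heyde.
\emph{Martingale Limit Theory and Its Application}.
Academic Press, New York, 1980.

\bibitem[Hu et~al.(2017)]{HBWW}
J.~Hu, Z.~D. Bai, C.~Wang, and W.~Wang.
On testing the equality of high dimensional mean vectors with unequal covariance matrices.
\emph{Ann. Inst. Statist. Math.}, 69:365--387, 2017.

\bibitem[Jiang et~al.(2022)]{Jiang}
Y.~L. Jiang, X.~Q. Wang, C.~H. Wen, Y.~K. Jiang, and H.~P. Zhang.
Nonparametric two-sample tests of high dimensional mean vectors via random integration.
\emph{J. Amer. Statist. Assoc.}, 2022. doi:10.1080/01621459.2022.2141636.

\bibitem[L\'evy(1935)]{Levy}
P.~L\'evy.
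Propri\'et\'es asymptotiques des sommes de variables al\'eatoires encha\^{\i}n\'ees.
\emph{Bull. Sci. Math.}, 59:84--96, 109--128, 1935.

\bibitem[Li and Chen(2012)]{LC}
J.~Li and S.~X. Chen.
Two sample tests for high-dimensional covariance matrices.
\emph{Ann. Statist.}, 40:908--940, 2012.

\bibitem[Li et~al.(2024)]{LNHB}
J.~Li, Z.~Niu, S.~Hong, and Z.~D. Bai.
Test for high-dimensional mean vectors via the weighted $L_2$-norm.
arXiv:2401.17143, 2024.

\bibitem[Wang and Xu(2022)]{WX}
R.~Wang and W.~Xu.
An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances.
arXiv:2108.01860; \emph{Biometrika}, 109:1117--1132, 2022.

\bibitem[Xu et~al.(2014)]{XZW}
M.~Xu, D.~Zhang, and W.~B. Wu.
$L^2$ asymptotics for high-dimensional data.
arXiv:1405.7244, 2014.

\bibitem[Zhou and Guo(2017)]{ZG}
B.~Zhou and J.~Guo.
A note on the unbiased estimator of $\boldsymbol{\Sigma}^2$.
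\emph{Statist. Probab. Lett.}, 129:141--146, 2017.

\end{thebibliography}

\end{document}
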